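\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\operatorname{Tr}}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}

\begin{document}

\title{Attaining the Pauli Manipulation Detection Bound:\\
A Threshold at Relative Weight $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when long qubit codes can attain the lower bound of Ichikawa and Yasunaga
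on Pauli manipulation detection, including its constant.
For a fixed integer $\lambda\ge1$ and codes of length $n$ and dimension $(1-o(1))2^{n-\lambda}$,
their bound on the error parameter is $\epsilon^2\ge 2^{-\lambda}-o(1)$.
We give a non-explicit construction of this dimension that achieves
$\epsilon^2\le 2^{-\lambda}+o(1)$ on all but $2^{o(n)}$ of the $4^n$ Pauli errors.
Against all errors of weight at most $\tau n$, we show that the optimum is
$\epsilon^2=2^{-\lambda}+o(1)$ if $0<\tau<3/4$, and at least
$2^{-\lambda}+2^{-2\lambda-2}-o(1)$ if $\tau>3/4$.
\end{abstract}

\section{Introduction}

A Pauli Manipulation Detection (PMD) code is a subspace whose projection $\Pi$ satisfies
$\|\Pi E\Pi\|\le\epsilon$ for all Pauli errors $E\ne\I$.
A code state hit by such an error then passes the test $\{\Pi,\I-\Pi\}$ with probability at most $\epsilon^2$.
Bergamaschi~\cite{Ber24} defined these codes as a quantum counterpart of
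algebraic manipulation detection codes~\cite{CDFPW08}.
He constructed efficient ones with $4\log_2(1/\epsilon)+O(\log n)$ redundant qubits,
and applied them to erasure correction and tamper detection.

Ichikawa and Yasunaga~\cite{IY25} proved the first lower bound.
For a code of dimension $K=\delta 2^n$ on $n$ qubits, their argument gives
\begin{equation}\label{eq:IY}
\epsilon^2\ \ge\ \frac{4^n\delta-1}{4^n-1}\ =\ \delta-o(1).
\end{equation}
They asked whether it is tight, and pointed to the limits of their proof,
which averages over a uniformly random Pauli error.
For constant $\delta$, the best upper bound we know of comes from Haar-random subspaces,
a standard tool in tamper detection~\cite{BK23,BKR25} and approximate error correction~\cite{MTW25}.
For $\delta\le1/2$, known results on random projections~\cite{Col05,CM14} and concentration of measure
show that such a subspace has $\epsilon^2=4\delta(1-\delta)+o(1)$.
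It misses (\ref{eq:IY}) by a factor $4(1-\delta)$ even against a single error,
and with one redundant qubit it has $\epsilon\to1$.

The question is also one about packing subspaces.
Inequality (\ref{eq:IY}) is the spectral Welch bound for the $4^n$ subspaces $E\Pi E$,
and equality forces them to be equi-isoclinic~\cite{LS73,FGI24}.
Exact equality is very restrictive. For $\delta=1/2$, at most $2n+2$ subspaces can meet the Welch bound,
and the optimal packings come from anticommuting matrices~\cite{LS73,FGI24}.
Chao, Reichardt, Sutherland, and Vidick~\cite{CRSV17} allowed anticommutators of norm $\eta$
and found $e^{\Theta(\eta^2n)}$ such matrices on $n$ qubits.
For small $\eta$, this is still far fewer than the number of Pauli errors.

We show that the constant in (\ref{eq:IY}) is correct for almost all errors at once,
and we locate the error weight at which it stops being correct.
Fix an integer $\lambda\ge1$, let $n\to\infty$, and consider qubit codes of dimension $(1-o(1))2^{n-\lambda}$.
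Our main result (Theorem~\ref{thm:main}) is the existence of such codes with
$\|\Pi E\Pi\|^2\le2^{-\lambda}+o(1)$ for all but $2^{o(n)}$ Pauli errors.
The exceptions can be moved away from any prescribed set of $4^{(1-\eta)n}$ errors, for fixed $\eta>0$.
Together with two lower bounds, this gives a threshold (Corollary~\ref{cor:threshold}):
against all errors of weight at most $\tau n$, the best possible error satisfies
\[
\epsilon^2=2^{-\lambda}+o(1)\quad\text{if }0<\tau<\tfrac34,
\qquad
\epsilon^2\ge2^{-\lambda}+2^{-2\lambda-2}-o(1)\quad\text{if }\tfrac34<\tau\le1 .
\]
Below the threshold, the redundancy of our codes is $2\log_2(1/\epsilon)+o(1)$, with no additive loss.
The case $\tau=1$ is that of ordinary PMD codes, where we improve (\ref{eq:IY})
but do not determine the optimum.
The construction is probabilistic, and we give no efficient encoder.

Our code is an approximate joint eigenspace of observables that nearly anticommute with their Pauli conjugates.
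The difficulty is to obtain this in operator norm.
We first construct many operators whose anticommutators are nearly scalar
and whose total deviation from the Clifford relations is bounded independently of their number.
We then combine them by a polynomial that is insensitive to any such bounded deviation.

\section{Preliminaries}

\subsection{Norms and Pauli Operators}

We write $\|A\|$ for the operator norm, $\ntr$ for the trace divided by the dimension,
and $\|A\|_2=\ntr(A^\dagger A)^{1/2}$.
For a matrix of coefficients, $\|c\|_F=(\sum|c_{ab}|^2)^{1/2}$.
We put $[A,B]=AB-BA$, $\{A,B\}=AB+BA$, and $[n]=\{1,\dots,n\}$.
A \emph{symmetry} is a Hermitian unitary, and a \emph{contraction} is an operator of norm at most $1$.

Let $\bbP^n=\{\I,X,Y,Z\}^{\otimes n}$, regarded as a group modulo phases.
The \emph{weight} of $E\in\bbP^n$ is its number of non-identity factors,
and $\calW(w)$ is the set of $E\ne\I$ of weight at most $w$.
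Define $\chi(E,P)=\pm1$ by $EPE=\chi(E,P)P$. The functions $\chi(\cdot,P)$ are the distinct characters of $\bbP^n$.
On $L$ or more qubits, let $\gamma_i=Z_1\cdots Z_{i-1}X_i$ for $i\in[L]$.
These symmetries pairwise anticommute, and every nonempty product of distinct ones is traceless.

\subsection{Clifford Algebras}

For a real Euclidean space $V$, the Clifford algebra $\Cl(V)$ is the $C^*$-algebra generated by
Hermitian elements $\gamma(v)$, linear in $v\in V$, subject only to
$\{\gamma(v),\gamma(w)\}=2\langle v,w\rangle\I$. In particular, $\|\gamma(v)\|=\|v\|$.
An element is \emph{even} (\emph{odd}) if it is a linear combination of products of an even (odd) number of generators.
If $V_1\perp V_2$ are subspaces, then odd elements of $\Cl(V_1)$ and $\Cl(V_2)$ anticommute,
and even elements of $\Cl(V_1)$ commute with $\Cl(V_2)$.
Pairwise anticommuting Hermitian operators satisfy
\begin{equation}\label{eq:pyth}
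\Big\|\sum_i H_i\Big\|^2=\Big\|\sum_iH_i^2\Big\|\le\sum_i\|H_i\|^2 .
\end{equation}

\subsection{Random Symmetries}

We use two results on independent Haar-random unitaries $W_1,\dots,W_t$ on $\ell$ qubits, with $t$ fixed.
The first is a special case of strong asymptotic freeness.

\begin{lemma}[{\cite{CM14}}]\label{lem:CM}
Let $g_0,\dots,g_t$ be the generators of the free product of $t+1$ copies of $\mathbb{Z}_2$,
in its left regular representation. For every noncommutative polynomial $f$, as $\ell\to\infty$,
\[ \|f(Z_1,W_1Z_1W_1^\dagger,\dots,W_tZ_1W_t^\dagger)\|\to\|f(g_0,\dots,g_t)\| \quad\text{in probability.} \]
\end{lemma}

\begin{lemma}[{\cite{MM13}}]\label{lem:MM}
There is an absolute constant $c_0>0$ such that every real function $f(W_1,\dots,W_t)$ that is $\kappa$-Lipschitz
for the $\ell_2$-sum of the Frobenius metrics satisfies
$\Pr[f\ge\Exp f+u]\le\exp(-c_02^\ell u^2/\kappa^2)$ for $u>0$.
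\end{lemma}

They yield a matrix form of Haagerup's inequality~\cite{Haa79} that is uniform over Pauli conjugates.

\begin{lemma}\label{lem:local}
For every $t$ and all sufficiently large $\ell$, there are symmetries $\xi_1,\dots,\xi_t$ on $\ell$ qubits
with the following property. For every $E\in\bbP^\ell\setminus\{\I\}$, the operators
$(y_1,\dots,y_{2t})=(\xi_1,\dots,\xi_t,E\xi_1E,\dots,E\xi_tE)$ satisfy
\[ \Big\|\sum_{i\ne j}c_{ij}y_iy_j\Big\|\le4\|c\|_F\qquad\text{for every complex matrix }c. \]
\end{lemma}
\begin{proof}
Take $\xi_i=W_iZ_1W_i^\dagger$, and let $f_E$ be the maximum of the left-hand side over $\|c\|_F=1$.
Every $E\ne\I$ is unitarily equivalent to $Z_1$, so $f_E$ has the same distribution as $f_{Z_1}$.

In the limit of Lemma~\ref{lem:CM}, the $y_i$ become $g_1,\dots,g_t,g_0g_1g_0,\dots,g_0g_tg_0$.
These generate a free product of $2t$ copies of $\mathbb{Z}_2$, so we may compute the norm in the regular representation of that group.
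There $y_i=s_i+s_i^\dagger$, where $s_i$ prepends the letter $i$ to reduced words not starting with $i$ and annihilates the other words.
For $i\ne j$ we have $s_i^\dagger s_j=0$, and hence
$y_iy_j=s_is_j+s_is_j^\dagger+s_i^\dagger s_j^\dagger$.
The contractions $s_i$ have orthogonal ranges, and so do the products $s_is_j$.
Thus each of the three resulting sums has norm at most $\|c\|_F$.

Applying Lemma~\ref{lem:CM} on a finite net of matrices $c$, and using $f_E\le2t$, we get
$\Exp f_E\le3.5$ for large $\ell$. The Lipschitz constant of $f_E$ depends only on $t$.
Lemma~\ref{lem:MM} and a union bound over the $4^\ell-1$ choices of $E$ finish the proof.
\end{proof}

\section{PMD Codes for Restricted Errors and Their Lower Bounds}

We allow any dimension, and we make the set of errors part of the definition.

\begin{definition}
Let $\calE\subseteq\bbP^n\setminus\{\I\}$. A projection $\Pi$ of rank $K\ge1$ on $n$ qubits is an
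\emph{$((n,K,\epsilon))$-PMD code against $\calE$} if $\|\Pi E\Pi\|\le\epsilon$ for all $E\in\calE$.
Its \emph{density} is $\delta=K/2^n$, and its \emph{redundancy} is $\log_2(1/\delta)$.
\end{definition}

For long codes of constant density, errors of weight two already force (\ref{eq:IY}).
The proof is the usual one for the Welch bound~\cite{LS73,FGI24}.

\begin{theorem}\label{thm:welch}
For $n\ge2$, every $((n,K,\epsilon))$-PMD code against $\calW(2)$ has $\epsilon^2\ge(n\delta-1)/(n-1)$.
\end{theorem}
\begin{proof}
Let $\Pi_i=Z_i\Pi Z_i$. For $i\ne j$, we have $\ntr(\Pi_i\Pi_j)=\|\Pi Z_iZ_j\Pi\|_2^2\le\delta\epsilon^2$.
By the Cauchy--Schwarz inequality,
$(n\delta)^2\le\|\sum_i\Pi_i\|_2^2\le n\delta+n(n-1)\delta\epsilon^2$.
\end{proof}

Beyond relative weight $3/4$, a strictly larger error is necessary.
The proof selects errors according to the Pauli expansion of the code itself.

\begin{theorem}\label{thm:above}
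Fix $\tau\in(3/4,1]$ and $\delta_0\in(0,1)$. Every sequence of PMD codes against $\calW(\tau n)$
with $n\to\infty$ and density tending to $\delta_0$ satisfies
\[ \liminf\epsilon^2\ \ge\ \delta_0+\tfrac12\delta_0^2(1-\delta_0). \]
\end{theorem}
\begin{proof}
Suppose not. Along a subsequence, $\epsilon^2\le\delta+(1-\delta)\beta$ with $\beta=\delta^2/2$.
Since $\tau>3/4$, the set $\calW(\tau n)$ contains a $1-o(1)$ fraction of $\bbP^n$.

Write $\Pi=\delta\I+\sum_{P\ne\I}a_PP$. Then $p(P)=a_P^2/(\delta(1-\delta))$ is a probability distribution on $\bbP^n\setminus\{\I\}$.
Put $\phi(E)=\sum_Pp(P)\chi(E,P)$. We have
\[ \|\Pi E\Pi\|_2^2=\ntr(\Pi E\Pi E)=\delta^2+\delta(1-\delta)\phi(E). \]
The left-hand side lies between $0$ and $\delta\|\Pi E\Pi\|^2$. Therefore
\begin{equation}\label{eq:phi}
\phi(E)\ge-\frac{\delta}{1-\delta}\ \text{ for all }E,\qquad \phi(E)\le\beta\ \text{ for }E\in\calW(\tau n).
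\end{equation}
Let $S=\{F\in\bbP^n:\phi(F)\le-\delta\}$.

First, we show that $p(S)\ge1/2-o(1)$. Consider
\[ R_E=(\Pi E\Pi)^2-\delta\Pi=\sum_{P\ne\I}a_P\chi(E,P)\,\Pi P\Pi . \]
For uniform $E$, orthogonality of characters gives $\Exp R_E=0$ and
\begin{align*}
\Exp\ntr(R_E^2)&=\sum_{P\ne\I}a_P^2\|\Pi P\Pi\|_2^2
=\delta^2(1-\delta)\Big(\delta+(1-\delta)\sum_Pp(P)\phi(P)\Big)\\
&\ge\delta^4(1-\delta)(1-p(S)),
\end{align*}
where we used $\phi>-\delta$ outside $S$ and (\ref{eq:phi}) on $S$.
If $E\in\calW(\tau n)$, every eigenvalue $x$ of $R_E$ on the code space lies in $[-\delta,(1-\delta)\beta]$, so
$x^2\le((1-\delta)\beta-\delta)x+\delta(1-\delta)\beta$.
Averaging, and using $\|R_E\|\le1$ for the other $E$, we obtain
$\Exp\ntr(R_E^2)\le\delta^2(1-\delta)\beta+o(1)$. Comparing the two bounds proves the claim.

Next, we show that $|S|\to\infty$. Otherwise, along a subsequence,
the subgroup $H$ of errors commuting with all of $S$ has bounded index.
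A $1-o(1)$ fraction of $H$ then lies in $\calW(\tau n)$.
The average of $\chi(\cdot,P)$ over $H$ is $1$ for $P\in S$ and nonnegative for every $P$. Hence
$p(S)\le\Exp_{E\in H}\phi(E)\le\beta+o(1)$, which is impossible because $\delta_0^2/2<1/2$.

Finally, any $t$ words of length $n$ over four symbols have average pairwise Hamming distance at most
$\frac34\cdot\frac{t}{t-1}n$, by Plotkin's argument. This is less than $\tau n$ for a large constant $t$.
By Ramsey's theorem, for every fixed $N$ and large $n$, the set $S$ thus contains $F_1,\dots,F_N$ with
$F_iF_j\in\calW(\tau n)$ for all $i\ne j$. Now
\[
\delta^2\le\Big(\frac1N\sum_i\phi(F_i)\Big)^2
\le\sum_Pp(P)\Big(\frac1N\sum_i\chi(F_i,P)\Big)^2
=\frac1{N^2}\sum_{i,j}\phi(F_iF_j)\le\frac1N+\frac{\delta^2}2 .
\]
This is a contradiction for $N>2/\delta_0^2$.
\end{proof}

\section{Codes Attaining the Bound}

We now prove the main result.

\begin{theorem}\label{thm:main}
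Fix an integer $\lambda\ge1$. There are projections $\Pi_n$ on $n$ qubits, of rank $(1-o(1))2^{n-\lambda}$,
and numbers $w_n=o(n)$ such that
\[ \|\Pi_nE\Pi_n\|^2\le2^{-\lambda}+o(1) \]
uniformly over all $E\in\bbP^n$ of weight at least $w_n$.
\end{theorem}

\subsection{From Anticommuting Operators to Codes}

The next lemma uses auxiliary qubits to turn anticommutation into commutation, as in~\cite{CRSV17}.

\begin{lemma}\label{lem:code}
Fix $\lambda\ge1$ and let $n\to\infty$.
Let $A_1,\dots,A_\lambda$ be Hermitian contractions on $n-\lambda$ qubits with $\ntr(\I-A_j^2)=o(1)$,
and let $\calE\subseteq\bbP^{n-\lambda}$ be nonempty.
Suppose that, uniformly over $F\in\calE$, any two of the $2\lambda$ operators $A_j$ and $FA_jF$ have an anticommutator of norm $o(1)$.
Then there is a projection $\Pi$ on $n$ qubits, of rank $(1-o(1))2^{n-\lambda}$, with
$\|\Pi E\Pi\|^2\le2^{-\lambda}+o(1)$ uniformly over $E\in\bbP^\lambda\otimes\calE$.
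\end{lemma}
\begin{proof}
Let $C_j=\gamma_j\otimes A_j$ and $C_j'=EC_jE$. Up to errors of norm $o(1)$, the $C_j$ commute with each other,
and $C_j'$ anticommutes with $C_j$ and commutes with $C_i$ for $i\ne j$. Put
\[ H=\sum_j(\I-C_j),\qquad Q=\prod_j\frac{\I+C_j}2 . \]
Then $H\ge0$, $\|Q\|\le1$, and $\ntr Q=2^{-\lambda}$.
Moving the $j$th factor of $Q$ to the front gives
$\|(\I-C_j)Q\|_2\le\|\I-A_j^2\|_2+o(1)=o(1)$. Hence $\theta=\|HQ\|_2^{1/2}+1/n$ tends to $0$.
Let $\Pi$ be the spectral projection of $H$ for $[0,\theta]$.
Since $\|(\I-\Pi)Q\|_2\le\|HQ\|_2/\theta=o(1)$, we have
$\ntr\Pi\ge|\ntr(\Pi Q)|\ge2^{-\lambda}-o(1)$.
If the rank exceeds $2^{n-\lambda}$, we pass to a subspace of that dimension.

Every unit vector $\psi$ in the code satisfies
$\|(\I-C_j)\psi\|^2\le2\langle\psi,(\I-C_j)\psi\rangle\le2\theta$.
Take unit code vectors $\psi_1,\psi_2$ and let $\varphi=E\psi_1$, so that $C_j'\varphi=\varphi+o(1)$.
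For $J\subseteq[\lambda]$, let $\varphi_J=(\prod_{j\in J}C_j)\varphi$.
Up to $o(1)$, the vector $C_j'\varphi_J$ equals $-\varphi_J$ if $j\in J$ and $\varphi_J$ otherwise.
Thus $\langle\varphi_J,\varphi_{J'}\rangle=o(1)$ for $J\ne J'$.
Also, $\|\varphi_J\|\le1$ and $\langle\psi_2,\varphi_J\rangle=\langle\psi_2,\varphi\rangle+o(1)$. It follows that
\[ 2^\lambda|\langle\psi_2,E\psi_1\rangle|\le\Big\|\sum_J\varphi_J\Big\|+o(1)\le2^{\lambda/2}+o(1). \qedhere\]
\end{proof}

One could take each $A_j$ to be a normalized sum of anticommuting Pauli operators, in the spirit of~\cite{CRSV17}.
There are only $O(n)$ of these, and $\frac12\{A_j,FA_jF\}$ is then an average of $O(n)$ independent signs for uniform $F$.
It exceeds a small constant $\eta$ for a fraction $2^{-O(\eta^2n)}$ of all errors, which is far too many.
The next two subsections provide a replacement.

\subsection{Operators with Nearly Scalar Anticommutators}

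We use normalized sums of odd terms that rarely overlap.
Such sums are familiar from noncommutative central limit theorems and random spin Hamiltonians~\cite{Spe92,ES14}.
Their supports are given by the following set system.

\begin{lemma}\label{lem:sets}
Fix $\alpha\in(0,1)$ and integers $s\ge3$ and $N\ge1$. For large $L$, put $M=\lceil L^{1.1}\rceil$ and $\Delta=4sM/L$.
There are disjoint families $\calB_1,\dots,\calB_N$, each consisting of $M$ subsets of $[L]$ of size $s$, such that:
\begin{enumerate}
\item[(a)] any two distinct sets in $\bigcup_a\calB_a$ share at most one point;
\item[(b)] each point lies in at most $\Delta$ sets of each family;
\item[(c)] each $J\subseteq[L]$ with $|J|\ge\alpha L$ is disjoint from at most $4e^{-\alpha s}M$ sets of each family.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $2M$ independent uniform sets for each family.
The expected counts in (b) and (c) are at most half of the stated bounds.
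By Chernoff's inequality, (b) and (c) fail with probability at most
$NLe^{-\Omega(L^{0.1})}+N2^Le^{-\Omega(M)}=o(1)$.
The expected number of pairs sharing two or more points is $O(M^2/L^2)=o(M)$.
Delete one set from each such pair, and keep $M$ of the remaining sets in each family.
\end{proof}

The point of the next lemma is that the constant in (ii) does not depend on $N$.

\begin{lemma}\label{lem:gram}
Fix $\alpha\in(0,1/2)$, an integer $s\ge5$ with $s\equiv1\pmod4$, and $N\ge1$.
For all large $n$, there are Hermitian operators $U_1,\dots,U_N$ on $n$ qubits with the following properties.
Given $E\in\bbP^n$ of weight at least $2\alpha n$, put $U_{N+a}=EU_aE$ for $a\in[N]$,
and $G_{ab}=\frac12\{U_a,U_b\}$ for $a,b\in[2N]$. Uniformly in $E$, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\|[G_{ab},U_{a'}]\|=o(1)$ for all $a,b,a'\in[2N]$;
\item[(ii)] there is a real matrix $\Lambda=\operatorname{diag}(\zeta_1,\dots,\zeta_N)$, depending on $E$, with
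$|\zeta_a|\le4e^{-\alpha s}$, such that every real $2N\times2N$ matrix $c$ satisfies
\[ \Big\|\sum_{a,b}c_{ab}\big(G_{ab}-\Gamma^0_{ab}\I\big)\Big\|\le160s\|c\|_F,
\qquad\text{where }\ \Gamma^0=\begin{pmatrix}\I&\Lambda\\\Lambda&\I\end{pmatrix}; \]
\item[(iii)] $\|G_{aa}-\I\|_2=o(1)$ and $\|G_{ab}\|_2=o(1)$ for distinct $a,b\in[N]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We give a construction for each large $L$ and all $n\ge n_0(L)$, in which the errors in (i) and (iii) tend to $0$ with $L\to\infty$.
Letting $L$ grow slowly with $n$ then proves the lemma.

Form $L$ blocks of $\ell=\lfloor n/L\rfloor-1$ qubits.
The remaining qubits, of which there are between $L$ and $2L$, carry $\gamma_1,\dots,\gamma_L$.
Take the families of Lemma~\ref{lem:sets}, and apply Lemma~\ref{lem:local} with $t=NM$ to get a symmetry $\xi_B$ for each set $B$.
Write $\xi_{B,i}$ for $\xi_B$ acting on block $i$, and define
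\[ u_B=\prod_{i\in B}\gamma_i\xi_{B,i},\qquad U_a=\frac1{\sqrt M}\sum_{B\in\calB_a}u_B , \]
with the product in increasing order. Each $u_B$ is a symmetry because $s\equiv1\pmod4$.
For $\sigma\in\{0,1\}$ and any operator $A$, write $A^\sigma=E^\sigma AE^\sigma$.
Since $\gamma_i^\sigma=\pm\gamma_i$ and $s$ is odd, $u_B^\sigma$ and $u_{B'}^{\sigma'}$ anticommute whenever $B\cap B'=\emptyset$.

For (i), the operator $[\{u_B^\sigma,u_{B'}^{\sigma'}\},u_{B''}^{\sigma''}]$ vanishes unless $B'$ meets $B$ and $B''$ meets $B\cup B'$.
For three given families, there are at most $M\cdot s\Delta\cdot2s\Delta$ such triples.
The norm in (i) is therefore at most $4s^2\Delta^2M^{-1/2}=O(L^{-0.35})$.

For (iii), the operator in question is $1/M$ times a sum of at most $Ms\Delta$ terms $\frac12\{u_B,u_{B'}\}$ with $|B\cap B'|=1$.
Each term is the tensor product of $\prod_{i\in B\triangle B'}\gamma_i$ and a contraction.
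Terms with different symmetric differences are thus orthogonal for the trace inner product.
By (a), the sets $B\setminus B'$ and $B'\setminus B$ determine $B$ and $B'$, so each symmetric difference occurs at most $4^s$ times.
The square of the norm in (iii) is at most $4^ss\Delta/M=O(1/L)$.

For (ii), we treat the four $N\times N$ blocks separately. Fix $\sigma,\sigma'$ and a real $N\times N$ matrix $c$,
and write $c(B,B')=c_{ab}$ for $B\in\calB_a$ and $B'\in\calB_b$.
Then $\sum_{a,b}c_{ab}G_{a+\sigma N,\,b+\sigma'N}$ is the Hermitian part of
\begin{equation}\label{eq:pairs}
\frac1M\sum_{B\cap B'\ne\emptyset}c(B,B')\,u_B^\sigma u_{B'}^{\sigma'} .
\end{equation}
For $i\in B$, factor $u_B^\sigma=\gamma_i\,\xi_{B,i}^\sigma\,z_{B,i}^\sigma$.
The unitary $z_{B,i}^\sigma$ acts trivially on block $i$ and contains an even number of factors $\gamma_j$, all with $j\in B\setminus\{i\}$.
It commutes with $\gamma_i$ and, by (a), with $z_{B',i}^{\sigma'}$ for every other set $B'\ni i$. For $i\in B\cap B'$ we have
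\begin{equation}\label{eq:factor}
u_B^\sigma u_{B'}^{\sigma'}=\xi_{B,i}^\sigma\xi_{B',i}^{\sigma'}\otimes z_{B,i}^\sigma z_{B',i}^{\sigma'} .
\end{equation}

Consider first the pairs $B\ne B'$ that meet at a given point $i$.
Color the sets through $i$ red or blue, independently and uniformly.
The sum over these pairs is four times the expected sum over pairs with $B$ red and $B'$ blue.
For a fixed coloring, the unitaries $z_{B,i}^\sigma$ with $B$ red and $z_{B',i}^{\sigma'}$ with $B'$ blue all commute.
On each of their joint eigenspaces, they only multiply the coefficients by phases.
By (\ref{eq:factor}), Lemma~\ref{lem:local}, and (b), the red--blue sum has norm at most $4\Delta\|c\|_F$.
This also holds if $E$ is trivial on block $i$, since then only the operators $\xi_{B,i}$ occur.
Summing over $i$, the pairs $B\ne B'$ contribute norm at most $16\Delta(L/M)\|c\|_F=64s\|c\|_F$ to (\ref{eq:pairs}).

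It remains to consider $B=B'$. If $\sigma=\sigma'$, these terms give exactly $\sum_ac_{aa}\I$.
Suppose $\sigma\ne\sigma'$, and let $J$ be the set of blocks on which $E$ is nontrivial.
For large $n$, we have $|J|\ge(2\alpha n-2L)/\ell\ge\alpha L$.
If $B\cap J=\emptyset$, then $u_B^1=\pm u_B$. By (c), these sets give $\sum_ac_{aa}\zeta_a\I$,
where $|\zeta_a|\le4e^{-\alpha s}$ and $\zeta_a$ depends only on $a$ and $E$.
Assign every other set $B$ to one point $i\in B\cap J$.
For the sets assigned to $i$, the unitaries $z_{B,i}^\sigma z_{B,i}^{\sigma'}$ commute.
As before, Lemma~\ref{lem:local} bounds their sum by $4\sqrt\Delta\|c\|_F$.
In total they contribute at most $4\sqrt\Delta(L/M)\|c\|_F\le16s\|c\|_F$.

Each of the four blocks thus satisfies (ii) with constant $80s$, and the Cauchy--Schwarz inequality gives $160s$.
\end{proof}

\subsection{A Stable Polynomial}

Let $d\ge5$ with $d\equiv1\pmod4$. Consider the graph made of $m$ disjoint complete graphs $K_1,\dots,K_m$,
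each on $d+1$ vertices, and fix an order of its edges.
Suppose that each edge $a$ carries a Hermitian operator $X_a$.
For a vertex $x$ with edges $a_1<\dots<a_d$, define the antisymmetrized product $T_x$, and then $h$, by
\[
T_x=\frac1{d!}\sum_{\pi}\operatorname{sgn}(\pi)X_{a_{\pi(1)}}\cdots X_{a_{\pi(d)}},\qquad
h(X)=\frac1{\sqrt{m(d+1)}}\sum_xT_x ,
\]
where $\pi$ ranges over the permutations of $[d]$.
Both are Hermitian because $d\equiv1\pmod4$. Put $S_i=\sum_{x\in K_i}T_x$.
For vectors $w=(w_a)$, we abbreviate $h((\gamma(w_a))_a)$ to $h(w)$.

If $X_a=\gamma(e_a)$ for an orthonormal system $(e_a)$, then $T_x$ is the ordered product and is a symmetry.
Two vertices of $K_i$ share exactly one edge, so the $T_x$ with $x\in K_i$ commute.
Moreover, $\gamma(e_a)$ commutes with $T_x$ if $x\in a$, and anticommutes with it otherwise.

\begin{lemma}\label{lem:stable}
Let $(e_a)$ be orthonormal, and suppose that $\sum_a\|w_a-e_a\|^2\le\rho^2$. Then
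\[ \|h(w)-h(e)\|\le\frac{2\rho}{\sqrt{d+1}}+O(m^{-1/4}), \]
where the implied constant depends only on $d$ and $\rho$.
\end{lemma}
\begin{proof}
All implied constants depend only on $d$ and $\rho$, and $T_x$ and $S_i$ are evaluated at $(e_a)$.
For an edge $a=\{x,x'\}$, put
\[ W_a=T_x+T_{x'},\qquad D_a=\frac{\gamma(e_a)W_a}{\sqrt{m(d+1)}} . \]
Let $V_i$ be the span of the $e_a$ with $a\in K_i$.
For $a\in K_i$, the operator $D_a$ is an even Hermitian element of $\Cl(V_i)$, of norm $O(m^{-1/2})$.

First, we prove that all real coefficients $v=(v_a)$ satisfy
\begin{equation}\label{eq:lip}
\Big\|\sum_av_aD_a\Big\|\le\frac{2\|v\|}{\sqrt{d+1}} .
\end{equation}
For $a\in K_i$, we have $\gamma(e_a)S_i\gamma(e_a)=2W_a-S_i$.
Let $v^{(i)}=\sum_{a\in K_i}v_ae_a$. Writing $\mathrm{i}=\sqrt{-1}$, we get
\[ F(t):=e^{\mathrm{i}tS_i}\gamma(v^{(i)})e^{\mathrm{i}tS_i}=\sum_{a\in K_i}v_a\gamma(e_a)e^{2\mathrm{i}tW_a}. \]
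The spectrum of $W_a$ is contained in $\{0,\pm2\}$, so
$F(\pi/8)-F(-\pi/8)=\mathrm{i}\sum_{a\in K_i}v_a\gamma(e_a)W_a$.
Since $\|F(t)\|=\|v^{(i)}\|$, this sum has norm at most $2\|v^{(i)}\|$.
Summing over $i$ and using $\sum_i\|v^{(i)}\|\le\sqrt m\|v\|$ proves (\ref{eq:lip}).

Next, put $r_a=w_a-e_a$ and $\rho_i^2=\sum_{a\in K_i}\|r_a\|^2$, and expand $h(w)$ by multilinearity.
The terms containing two or more of the $r_a$ have total norm $O(m^{-1/2}\sum_i\rho_i^2)=O(m^{-1/2})$.
Replacing $e_a$ by a vector $r$ in $T_x$ gives $\frac12\{\gamma(r),\gamma(e_a)T_x\}$.
Indeed, both expressions vanish if $r$ is one of the other $d-1$ vectors at $x$,
and both equal $\gamma(r)\gamma(e_a)T_x$ if $r$ is orthogonal to these vectors. Therefore
\[ h(w)-h(e)=\tfrac12(Y+Y^\dagger)+O(m^{-1/2}),\qquad Y=\sum_a\gamma(r_a)D_a . \]
We have $\sum_a\|r_a\|=O(\sqrt m)$, and so $\|Y\|=O(1)$.

Let $P_i$ be the orthogonal projection onto $V_i$, and let $i(a)$ be the index of the complete graph containing $a$.
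Since $D_a$ is even, $[\gamma(r),D_a]=[\gamma(P_{i(a)}r),D_a]$ for every $r$.
Thus $Y-Y^\dagger=\sum_a[\gamma(r_a),D_a]$ is a sum over $i$ of odd anti-Hermitian elements of $\Cl(V_i)$, of norms $O(\rho_im^{-1/2})$.
By (\ref{eq:pyth}), $\|Y-Y^\dagger\|=O(m^{-1/2})$. It follows that
\[ \big\|\tfrac12(Y+Y^\dagger)\big\|^2\le\|Y^2\|+O(m^{-1/2}). \]

Finally, we expand
\[
Y^2=\sum_{a,b}\langle r_a,r_b\rangle D_aD_b
+\frac14\sum_{a,b}[\gamma(r_a),\gamma(r_b)][D_a,D_b]
+\sum_{a,b}\gamma(r_a)[D_a,\gamma(r_b)]D_b .
\]
In the second sum, only pairs with $i(a)=i(b)$ contribute, so its norm is $O(1/m)$.
For each $b$, the Cauchy--Schwarz inequality gives $\sum_a\|r_a\|\,\|P_{i(a)}r_b\|=O(\|r_b\|)$.
Hence the third sum has norm $O(m^{-1}\sum_b\|r_b\|)=O(m^{-1/2})$.
For an orthonormal basis $(f_j)$ of the ambient space, the first sum equals
$\sum_j(\sum_a\langle r_a,f_j\rangle D_a)^2$. By (\ref{eq:lip}), its norm is at most $4\rho^2/(d+1)$.
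The statement follows.
\end{proof}

\subsection{The Construction and the Threshold}

Applying $h$ to the operators of Lemma~\ref{lem:gram} gives the input for Lemma~\ref{lem:code}.

\begin{lemma}\label{lem:anti}
Fix $\lambda\ge1$, $\alpha\in(0,1/2)$, and $\eta\in(0,1)$.
For all large $n$, there are Hermitian contractions $A_1,\dots,A_\lambda$ on $n$ qubits with $\ntr(\I-A_j^2)\le\eta$
and the following property. For every $E\in\bbP^n$ of weight at least $2\alpha n$,
any two of the $2\lambda$ operators $A_j$ and $EA_jE$ have an anticommutator of norm at most $\eta$.
\end{lemma}
\begin{proof}
Let $d=s^3$ with $s\equiv1\pmod4$, and put
\[ \kappa=\frac{640s}{\sqrt{d+1}}+8d\sqrt{d+1}\,e^{-\alpha s}+O(m^{-1/4}), \]
where the last term is that of Lemma~\ref{lem:stable} for $\rho=320s$.
Choose first $s$ and then $m$ so large that $2\pi\kappa<\eta$ and $\pi^2d^2/(4m)<\eta$.
In particular, $4e^{-\alpha s}\le3/4$.
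Apply Lemma~\ref{lem:gram} with $N=\lambda m\binom{d+1}2$.
Split $U_1,\dots,U_N$ into $\lambda$ groups $U^{(1)},\dots,U^{(\lambda)}$, each indexed by the edges of our graph,
and let $U^{(\lambda+j)}=EU^{(j)}E$. Define
\[ A_j=\sin\Big(\frac\pi2\,h(U^{(j)})\Big),\qquad j\in[2\lambda], \]
so that $A_{\lambda+j}=EA_jE$. By (ii), the norms $\|U_a\|^2\le1+160s$ are bounded as $n\to\infty$.

We first bound the trace. By (iii), the Clifford relations can be applied inside any fixed monomial in $U_1,\dots,U_N$
at a cost of $o(1)$ in $\|\cdot\|_2$. A nonempty even product of distinct $U_a$ has normalized trace $o(1)$,
since moving its first factor to the end changes its sign.
So the normalized trace of $(h(U^{(j)})^2-\I)^2$ converges to its value for exact Clifford generators.
For such generators the $S_i$ anticommute, and
\[ h^2-\I=\frac1m\sum_{i=1}^m\Big(\frac{S_i^2}{d+1}-\I\Big). \]
The $i$th summand has norm at most $d$ and is a combination of nonempty even products of generators from $K_i$.
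Distinct summands are therefore orthogonal, and the value is at most $d^2/m$.
As $\cos^2(\pi x/2)\le\frac{\pi^2}4(x^2-1)^2$ for real $x$, we obtain $\ntr(\I-A_j^2)\le\eta$ for large $n$.

We now bound the anticommutators. Suppose that $\|\{A_i,A_j\}\|>\eta$ for a fixed pair $i\ne j$ in $[2\lambda]$,
along a sequence of lengths $n\to\infty$ and errors $E$ of weight at least $2\alpha n$.
Pass to a subsequence on which $\Lambda$ converges, and use $\Lambda$ and $\Gamma^0$ for the limits.
Consider the $C^*$-algebra of bounded sequences of operators modulo those tending to zero, whose norm is $\limsup\|\cdot\|$.
Let $\mathcal A$ be the unital $C^*$-subalgebra generated by the sequences $U_1,\dots,U_{2N}$.
It suffices to show that $\|\{A_i,A_j\}\|\le2\pi\kappa$ in every irreducible representation of $\mathcal A$.

By (i), each $G_{ab}$ is central in $\mathcal A$, so it acts as a real scalar $\Gamma_{ab}$ in such a representation.
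The matrix $\Gamma$ is positive semi-definite, since $(\sum_av_aU_a)^2=v^{T}\Gamma v\,\I$ for real $v$.
Taking $c=\Gamma-\Gamma^0$ in (ii) gives $\|\Gamma-\Gamma^0\|_F\le160s$.
Let $R=\Gamma^{1/2}$ and $R_0=(\Gamma^0)^{1/2}\ge\frac12\I$.
We have $\Gamma-\Gamma^0=R(R-R_0)+(R-R_0)R_0$, and the map $X\mapsto RX+XR_0$ is self-adjoint with eigenvalues at least $1/2$.
Hence $\|R-R_0\|_F\le320s$.

Let $w_a$ and $e_a$ be the columns of $R$ and $R_0$.
If $\sum_av_aw_a=0$, then the Hermitian operator $\sum_av_aU_a$ has square zero and so vanishes.
Thus $\gamma(w_a)\mapsto U_a$ extends to a $*$-homomorphism from the Clifford algebra of the span of the $w_a$.
It cannot increase norms, so we may replace each $U_a$ by $\gamma(w_a)\in\Cl(\mathbb{R}^{2N})$.

The vectors $e_a$ have Gram matrix $\Gamma^0$, so they are orthonormal within each of the $2\lambda$ groups.
For $a\in[N]$, put
\[ f_a=e_a,\qquad f_{N+a}=\frac{e_{N+a}-\zeta_ae_a}{\sqrt{1-\zeta_a^2}} . \]
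All $2N$ vectors $f_a$ are orthonormal, and $\|f_a-e_a\|\le8e^{-\alpha s}$.
In any group, replacing $e$ by $f$ changes each $S_i$ by an odd Hermitian element of norm at most $8d(d+1)e^{-\alpha s}$.
For different $i$, these elements belong to the Clifford algebras of orthogonal subspaces.
By (\ref{eq:pyth}), $h$ changes by at most $8d\sqrt{d+1}\,e^{-\alpha s}$.
Together with Lemma~\ref{lem:stable}, this gives
\[ \|h(w^{(j)})-h(f^{(j)})\|\le\kappa\qquad\text{for all }j\in[2\lambda]. \]
The elements $h(f^{(j)})$ pairwise anticommute, and so do the odd functions $\sin(\frac\pi2h(f^{(j)}))$ of them.
Since $\|\sin H-\sin H'\|\le\|H-H'\|$ for Hermitian $H$ and $H'$,
each $A_j$ is within $\pi\kappa/2$ of the corresponding one of these contractions.
Therefore $\|\{A_i,A_j\}\|\le2\pi\kappa<\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:anti} on $n-\lambda$ qubits, letting $\alpha=\alpha_n$ and $\eta=\eta_n$ tend to $0$ sufficiently slowly.
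Then apply Lemma~\ref{lem:code} to the set of errors of weight at least $2\alpha_n(n-\lambda)$ on these qubits.
The theorem follows with $w_n=2\alpha_nn+\lambda$.
\end{proof}

Only $2^{o(n)}$ errors have weight below $w_n$, and a change of basis moves them out of the way.

\begin{corollary}\label{cor:family}
Fix an integer $\lambda\ge1$ and $\eta>0$. For any sets $\calE_n\subseteq\bbP^n\setminus\{\I\}$ with $|\calE_n|\le4^{(1-\eta)n}$,
there are $((n,K,\epsilon))$-PMD codes against $\calE_n$ with $K=(1-o(1))2^{n-\lambda}$ and $\epsilon^2\le2^{-\lambda}+o(1)$.
\end{corollary}
\begin{proof}
Let $C$ be a uniformly random Clifford unitary. For each $E\ne\I$, the operator $CEC^\dagger$ is, up to sign, uniform on $\bbP^n\setminus\{\I\}$.
The expected number of $E\in\calE_n$ for which it has weight below $w_n$ is at most $4^{-\eta n+o(n)}$.
For large $n$, choose $C$ with no such $E$, and take the code $C^\dagger\Pi_nC$.
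\end{proof}

For example, the corollary covers all $2^n-1$ bit-flip errors together with all $2^n-1$ phase-flip errors.
For errors of bounded weight, we obtain the threshold.

\begin{corollary}\label{cor:threshold}
Fix an integer $\lambda\ge1$ and $\tau\in(0,1]$.
Consider sequences of PMD codes against $\calW(\tau n)$ of dimension $(1-o(1))2^{n-\lambda}$, as $n\to\infty$.
If $\tau<3/4$, every such sequence has $\epsilon^2\ge2^{-\lambda}-o(1)$, and some sequence has $\epsilon^2\le2^{-\lambda}+o(1)$.
If $\tau>3/4$, every such sequence has $\epsilon^2\ge2^{-\lambda}+2^{-2\lambda-2}-o(1)$.
\end{corollary}
\begin{proof}
If $\tau<3/4$, Hoeffding's inequality gives $|\calW(\tau n)|\le4^{(1-\eta)n}$ for some $\eta>0$.
Apply Theorem~\ref{thm:welch} and Corollary~\ref{cor:family}.
If $\tau>3/4$, apply Theorem~\ref{thm:above} with $\delta_0=2^{-\lambda}\le1/2$.
\end{proof}

Theorem~\ref{thm:main} also shows how far the averaging method of~\cite{IY25} can be pushed.
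For every fixed $t$ and a uniformly random Pauli error $E$, our codes satisfy
$\Exp\|\Pi_nE\Pi_n\|^{2t}\le2^{-\lambda t}+o(1)$.
Replacing the second moment by any fixed higher moment therefore cannot improve the constant in (\ref{eq:IY}) at these dimensions.
An improvement has to locate an exponentially small fraction of the errors, as the proof of Theorem~\ref{thm:above} does.

Several questions remain. Our codes may fall short of dimension $2^{n-\lambda}$ by a factor $1-o(1)$.
If an integer number of logical qubits is required, a subcode with $n-\lambda-1$ of them is within a factor $2+o(1)$ of (\ref{eq:IY}),
and we do not know whether this factor can be removed.
We have also not treated $\tau=3/4$, redundancy growing at a prescribed rate, or alphabets of odd size.
For ordinary PMD codes of constant density $\delta\le1/2$, the optimal $\epsilon^2$ lies asymptotically between
$\delta+\frac12\delta^2(1-\delta)$ and $4\delta(1-\delta)$, and we leave its value undetermined.

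\end{document}
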